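\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\xh}{\widehat{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Derivation of the State-Output Risk-Averse\\
Quadratic Controller for Partially Observed Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Koumpis, Tsiamis and Kalogerias on
finite-horizon quadratic control of partially observed linear systems, with
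predictive variance constraints on the state and the output. The theorem
concerns the Lagrangian for fixed nonnegative multipliers. For i.i.d.\ noise
with finite fourth moments, positive semidefinite weights and a positive
definite input weight, it states that the optimal policy is affine in the
minimum mean square error (mmse) estimate, and it gives the optimal cost-to-go
through backward recursions. We obtain both statements, and uniqueness, from one
identity that evaluates the cost of every admissible control. The identity is of
the classical sum-of-squares type. Our derivation of it needs no Bellman
equation, no uncontrolled copy of the system and no passage through the fully
observed problem, and it checks all the gain recursions at once by comparing
gradients. It also corrects three recursions as printed in the original
statement.
\end{abstract}

\section{Introduction}
A controller with good mean performance can still behave badly under skewed or
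heavy-tailed noise. One remedy is to keep the Linear Quadratic (LQ) objective
and to bound the \emph{predictive variance} of a quadratic penalty, which is its
mean square deviation from its one-step prediction \cite{TKCRP}. Koumpis,
Tsiamis and Kalogerias \cite{KTK} impose two such bounds on a partially observed
linear system, one on the state and one on the output. Their main result,
\cite[Theorem~2]{KTK}, minimizes the resulting Lagrangian for fixed multipliers.
The minimizer is affine in the mmse estimate, and its coefficients can be
computed off-line. Their proof splits the system into two parts, derives a
Bellman equation, and expands one step of it over several pages.

We prove this theorem in less than a page, under the same conditions: a finite
horizon, i.i.d.\ noise with finite fourth moments, positive semidefinite
weights, and existence of the inverses that appear in the gains. The last
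condition is automatic for a positive definite input weight. No result of
\cite{KTK} is used. The paper contributes the following.

\textbf{One identity for the policy and its cost.} The conditional cost of any
admissible control equals the claimed cost-to-go plus a sum of squares. We
derive this directly along the estimate, and the remainder in one step is
exactly the recursion for the constant term.\\
\textbf{No auxiliary system.} Two admissible controls are compared with each
other. Their states differ by a vector that is known one step ahead, so they
generate the same information. The comparison is symmetric, so there are no
separate inclusions to prove.\\
\textbf{Linear verification of the recursions.} The six formulas for the gains
and the cost coefficients are the coefficients of two equations between affine
maps. No square has to be multiplied out.\\
\textbf{Corrected statement.} As printed in \cite{KTK}, two recursions have a
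misplaced and untransposed factor, and a third has incorrect covariance terms.
We prove the corrected formulas and show by an example that the printed
statement fails.

\textsc{\textbf{Related work.}} Predictive variance constraints for LQ control
were introduced in \cite{TKCRP}, and extended to partial observations in
\cite{TKRP,KTK} and to temporally coupled states in \cite{WLKC}. These papers
all use dynamic programming. The moment calculation behind our
Proposition~\ref{prop} is that of \cite{TKCRP}.

Once the Lagrangian is in quadratic form, the theorem is a certainty equivalence
statement with affine terms. Such statements have two standard proofs. The first
is dynamic programming, combined with a comparison to the uncontrolled system
\cite[Section~5.2]{Bertsekas}. The second, the shortest that we know in the
literature, is completion of squares \cite[Chapter~8]{Astrom}. Afshari and
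Mahajan \cite{AM} carry it out for non-Gaussian noise in a more general,
decentralized model. That route splits off the uncontrolled state, identifies
the controlled and uncontrolled filtrations, completes the square along the true
state, and then projects each square onto the observations. To reach the present
theorem, one must also carry the affine terms through the square, project the
initial quadratic form, and rearrange the remainder into a recursion.

Our proof descends from this second route. We claim no new principle, and the
saving over that route is smaller than the saving over \cite{KTK}. It consists
in removing the splitting, the expansion of the square, and the intermediate
cost formula along the true state, with the projections and the rearrangement
that it entails. The individual devices have precedents. Working along the
estimate is the idea of the innovations approach to Gaussian problems
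\cite[Section~6.3]{DV}. The induction in Lemma~\ref{lem:info} is a two-control
form of the one in \cite[Example~3 and Remark~4]{GL}. The gradient equations in
the proof of Lemma~\ref{lem:step} are a form of the classical costate sweep
\cite{BH}.

\textsc{\textbf{Notation.}} For symmetric $\Theta$ we write
$\|x\|_\Theta^2=x^\top\Theta x$. The list $x_0,\dots,x_t$ is abbreviated to
$x_{0:t}$, and $\LL_2(\GG)$ is the space of square integrable $\GG$-measurable
random vectors. All $\sigma$-algebras are completed, and relations between
random variables hold almost surely.

\section{Risk-constrained Linear Quadratic formulation with partial observations}
The system is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+\epsilon_t ,
\end{equation}
with hidden state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$ and output
$y_t\in\mathbb{R}^q$. The horizon $N$ is finite.

\begin{assumption}[\textbf{Noise and Weights}]\label{as}
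The pairs $(w_t,\epsilon_t)$, $t\ge0$, are i.i.d., have finite fourth moments,
and are independent of the square integrable initial state $x_0$. The weights
$Q,R,Q_s,Q_o$ below are symmetric and positive semidefinite.
\end{assumption}

The two members of a pair may be dependent. Their means are $\bar w$ and
$\bar\epsilon$. We put $\delta_t=w_t-\bar w$ and $W=\E\{\delta_t\delta_t^\top\}$.
Let $\FF_t=\sigma(y_{0:t},u_{0:t-1})$, let
$\overline{\FF}_t=\FF_t\vee\sigma(x_{0:t})$, and write $\E_t$ for conditional
expectation given $\FF_t$. A control $u=u_{0:N-1}$ is \emph{admissible} if
$u_t\in\LL_2(\FF_t)$ for every $t$. In that case every $x_t$ is square
integrable, and $(w_{t+1},\epsilon_{t+1})$ is independent of $\overline{\FF}_t$.
Following \cite{KTK}, define
\begin{gather*}
\xh_{t|t}=\E_t x_t,\qquad \xh_{t|t-1}=\E_{t-1}x_t,\qquad
e_t=x_t-\xh_{t|t},\qquad \rho_t=x_t-\xh_{t|t-1},\\
\Sigma_{t|t}=\E_t\{e_te_t^\top\},\qquad
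\Sigma_{t|t-1}=\E_{t-1}\{e_te_t^\top\},\qquad
H_{t|t-1}=\E_{t-1}\{e_t\rho_t^\top\}.
\end{gather*}
For given tolerances $\gamma_s,\gamma_o$, the problem is to choose an admissible
$u$ so as to
\begin{equation}\label{problem}
\begin{aligned}
\text{minimize}\quad
J(u)&=\E\Big\{\|x_N\|_Q^2+\sum_{t=0}^{N-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big\}\\
\text{subject to}\quad
J_s(u)&=\sum_{t=1}^N\E\Big\{\Big(\|x_t\|_{Q_s}^2
 -\E\big\{\|x_t\|_{Q_s}^2\,\big|\,\overline{\FF}_{t-1}\big\}\Big)^2\Big\}\le\gamma_s,\\
J_o(u)&=\sum_{t=1}^N\E\Big\{\Big(\|y_t\|_{Q_o}^2
 -\E\big\{\|y_t\|_{Q_o}^2\,\big|\,\overline{\FF}_{t-1}\big\}\Big)^2\Big\}\le\gamma_o .
\end{aligned}
\end{equation}
We shall use the mean-variance formula. If $f(z)=\|z\|_\Theta^2+a^\top z$, the
vector $z$ is square integrable, and $\bar z=\E\{z\,|\,\GG\}$, then
\begin{equation}\label{mv}
\E\{f(z)\,|\,\GG\}=f(\bar z)+\E\big\{\|z-\bar z\|_\Theta^2\,\big|\,\GG\big\},
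\end{equation}
because the term linear in $z-\bar z$ has conditional mean zero.

\section{Optimal Risk-Averse Controllers}
We first put the weighted sum of the cost and the risks in quadratic form, and
then minimize it. Fix $\mu=(\mu_s,\mu_o)$ with $\mu_s,\mu_o\ge0$. With
$\eta_t=C\delta_t+\epsilon_t-\bar\epsilon$, set
\begin{gather*}
P=\E\{\eta_t\eta_t^\top\},\qquad
\M_w=\E\{\delta_t\|\delta_t\|_{Q_s}^2\},\qquad
\M=\E\{\eta_t\|\eta_t\|_{Q_o}^2\},\\
Q_\mu=Q+4\mu_sQ_sWQ_s+4\mu_oC^\top Q_oPQ_oC,\qquad
\M_\mu=4\mu_sQ_s\M_w+4\mu_oC^\top Q_o(\M+2PQ_o\bar\epsilon).
\end{gather*}
The stage cost and the cost from time $t$ onward are
\[
g(x,u)=\|x\|_{Q_\mu}^2+x^\top\M_\mu+\|u\|_R^2,\qquad
\CC_t(u)=g(x_N,0)+\sum_{k=t}^{N-1}g(x_k,u_k).
\]

\begin{proposition}[\textbf{Quadratic Reformulation}]\label{prop}
Under Assumption~\ref{as}, $J_s$ and $J_o$ are finite on admissible controls,
and
\[
J(u)+\mu_sJ_s(u)+\mu_oJ_o(u)=\E\{\CC_0(u)\}+\kappa_\mu
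\]
for a constant $\kappa_\mu$ that does not depend on $u$.
\end{proposition}

Appendix~\ref{app:prop} contains the proof.

\subsection{Lagrangian Duality}
The Lagrangian of \eqref{problem} is
\[
\LL(u;\mu)=J(u)+\mu_s\big(J_s(u)-\gamma_s\big)+\mu_o\big(J_o(u)-\gamma_o\big).
\]
Suppose that a minimizer $u^*$ of $\LL(\cdot\,;\mu)$ is feasible, and that it
meets with equality each constraint whose multiplier is positive. Then it solves
\eqref{problem}, since $J(u)\ge\LL(u;\mu)\ge\LL(u^*;\mu)=J(u^*)$ for every
feasible $u$. As in \cite{KTK}, we take the multipliers as given.

By Proposition~\ref{prop}, minimizing $\LL(\cdot\,;\mu)$ means minimizing
$\E\{\CC_0(u)\}$. For an admissible past $u_{0:t-1}$, the optimal cost-to-go is
\[
\LL^*(\FF_t;\mu)=\essinf_{u_{t:N-1}}\ \E_t\{\CC_t(u)\},
\]
where the infimum runs over all admissible continuations.

\subsection{Optimal risk-averse control policies}
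Start from $V_N=Q_\mu$, $T_N=0$ and $S_N=I$. For $t=N-1,\dots,0$, put
$G_t=B^\top V_{t+1}B+R$ and
\begin{gather}
K_t=-G_t^{-1}B^\top V_{t+1}A,\quad
h_t=-G_t^{-1}B^\top(V_{t+1}+T_{t+1})\bar w,\quad
l_t=-\tfrac12G_t^{-1}B^\top S_{t+1}\M_\mu,\label{gains}\\[4pt]
\begin{aligned}
V_t&=A^\top V_{t+1}A+Q_\mu-A^\top V_{t+1}BG_t^{-1}B^\top V_{t+1}A,\\
T_t&=(A+BK_t)^\top(V_{t+1}+T_{t+1}),\\
S_t&=(A+BK_t)^\top S_{t+1}+I.
\end{aligned}\label{rec}
\end{gather}
The first recursion also reads
$V_t=Q_\mu+K_t^\top RK_t+(A+BK_t)^\top V_{t+1}(A+BK_t)$, so $V_t\succeq0$ and
$G_t\succeq R$. Thus $G_t$ is positive definite whenever it is invertible, and
it is invertible if $R\succ0$. Define
\begin{gather*}
v_t(x)=x^\top V_tx+2x^\top T_t\bar w+x^\top S_t\M_\mu,\qquad
\pi_t(x)=K_tx+h_t+l_t,\\
c_t=\bar w^\top(V_{t+1}+2T_{t+1})\bar w+\bar w^\top S_{t+1}\M_\mu
     -\|h_t+l_t\|_{G_t}^2 .
\end{gather*}
Finally, let $p_N=\tr(Q_\mu\Sigma_{N|N})$ and
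\begin{equation}\label{p}
p_t=\E_t\,p_{t+1}+c_t+\tr(Q_\mu\Sigma_{t|t})
+\tr\Big(V_{t+1}\big(A\Sigma_{t|t}A^\top+W-2H_{t+1|t}+\Sigma_{t+1|t}\big)\Big).
\end{equation}

\begin{thm}[\textbf{Optimal Risk-Averse Controls}]\label{main}
Let Assumption~\ref{as} hold and fix $\mu_s,\mu_o\ge0$. Suppose that $R\succ0$
or, more generally, that every $G_t$ is invertible. Then $p_0,\dots,p_N$ do not
depend on the control, and for every admissible $u$ and every
$t\in\{0,\dots,N\}$,
\begin{equation}\label{identity}
\E_t\{\CC_t(u)\}=v_t(\xh_{t|t})+p_t
+\E_t\Big\{\sum_{k=t}^{N-1}\big\|u_k-\pi_k(\xh_{k|k})\big\|_{G_k}^2\Big\}.
\end{equation}
Consequently,
\[
\LL^*(\FF_t;\mu)=\xh_{t|t}^\top V_t\xh_{t|t}+2\xh_{t|t}^\top T_t\bar w
+\xh_{t|t}^\top S_t\M_\mu+p_t ,
\]
and the unique optimal continuation is
\begin{equation}\label{policy}
u_k^*=K_k\xh_{k|k}+h_k+l_k,\qquad t\le k\le N-1 .
\end{equation}
For $t=0$, this policy is the unique minimizer of $\LL(\cdot\,;\mu)$.
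\end{thm}

The proof uses two lemmas, under the hypotheses of the theorem. The first is the
only place where the form of the observations matters. The second involves no
probability.

\begin{lem}[\textbf{Common Information}]\label{lem:info}
All admissible controls have the same $\FF_t$, the same $e_t$ and the same
$\rho_t$.
\end{lem}

\begin{lem}[\textbf{One Noise-Free Step}]\label{lem:step}
For $t<N$, $x\in\mathbb{R}^n$ and $u\in\mathbb{R}^m$,
\[
g(x,u)+v_{t+1}(Ax+Bu+\bar w)-v_t(x)=\|u-\pi_t(x)\|_{G_t}^2+c_t .
\]
\end{lem}

The lemmas are proved in Appendices~\ref{app:info} and~\ref{app:step}, and the
theorem in Appendix~\ref{app:main}.

Theorem~\ref{main} is \cite[Theorem~2]{KTK}, with the time index shifted by one
and with \eqref{identity}, uniqueness and zero multipliers added. It differs
from the printed statement in two further respects. First, that statement has
$T_t=(V_{t+1}+T_{t+1})(A+BK_t)$ and $S_t=S_{t+1}(A+BK_t)+I$. These are
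misprints: the appendix of \cite{KTK} has the order and the transposes of
\eqref{rec} at the step it computes, and so does \cite{TKRP}. Second, the
printed recursion for $p_t$ has
\[
p_{t+1}+\M^\top S_{t+1}\bar w+\tr(Q_\mu\Sigma_{t+1|t+1})
\]
where \eqref{p} has
\[
\E_t\,p_{t+1}+\bar w^\top S_{t+1}\M_\mu+\tr(Q_\mu\Sigma_{t|t})
+\tr(V_{t+1}\Sigma_{t+1|t}).
\]
The conditional expectation is needed because the conditional covariances are in
general random when the noise is not Gaussian.

\section{Examples and results}
\subsection{Case 1. (The printed recursions)}
Take $N=2$, $x_0=0$, $C=0$, $\epsilon_t=0$, $Q=0$, $Q_o=0$, $Q_s=I$, $R=1$,
$\mu_s=\mu_o=1/8$, and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
w_t=\begin{bmatrix}\omega_t\\0\end{bmatrix},
\]
where $\omega_t$ equals $2$ with probability $1/3$ and $-1$ otherwise. Then
$\E\omega_t=0$ and $\E\omega_t^2=\E\omega_t^3=2$, so $Q_\mu=\diag(1,0)$ and
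$\M_\mu=(1,0)^\top$. Nothing is observed, so the controls are deterministic. We
have $x_1=(\omega_1,u_0)^\top$ and $x_2=(u_0+\omega_2,u_1)^\top$, and therefore
\[
\E\{\CC_0(u)\}=2u_0^2+u_0+u_1^2+4 .
\]
The optimal first input is $-1/4$. Here $K_1=0$, $V_1=I$ and $G_0=2$. Recursion
\eqref{rec} gives $S_1=A^\top+I$ and $u_0^*=l_0=-1/4$. The printed recursion
gives $S_1=A+I$ and $l_0=0$.

Now take $u_0=0$, so that $\xh_{1|1}=0$. The optimal cost-to-go at time $1$ is
$4$. We have $\Sigma_{1|1}=\Sigma_{2|2}=\Sigma_{2|1}=H_{2|1}=W=\diag(2,0)$ and
$AWA^\top=0$. Recursion \eqref{p} gives $p_1=4$, while the printed one gives
$p_1=2$.

\subsection{Case 2. (An approximate filter)}
The simulations in \cite{KTK} use a Kalman filter in place of the mmse
estimator. Identity \eqref{identity} gives the exact price of any such
substitution. If $u_t=\pi_t(\check x_t)$ with $\check x_t\in\LL_2(\FF_t)$, then
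\[
\LL(u;\mu)-\LL(u^*;\mu)
=\sum_{t=0}^{N-1}\E\big\|K_t(\check x_t-\xh_{t|t})\big\|_{G_t}^2 ,
\]
where both estimates are taken in the loop closed by $u$.

\section{Conclusion and future work}
For fixed multipliers, the risk-averse controller of \cite{KTK} and its
cost-to-go follow from a comparison of two controls, a comparison of two
gradients, and the mean-variance formula. Fourth moments are used only to put
the risks in quadratic form. We have not treated the choice of the multipliers
or the infinite-horizon limit. It would be useful to bound the loss in Case~2
uniformly in time for computable filters.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
Let $z\in\LL_2(\GG)$, and let $\zeta$ be centered and independent of $\GG$, with
finite fourth moments. For symmetric $\Theta$,
\[
\|z+\zeta\|_\Theta^2-\E\big\{\|z+\zeta\|_\Theta^2\,\big|\,\GG\big\}
=2z^\top\Theta\zeta+\big(\|\zeta\|_\Theta^2-\E\|\zeta\|_\Theta^2\big).
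\]
By independence, the right side has the finite mean square
\[
\E\Big\{4z^\top\Theta\,\E\{\zeta\zeta^\top\}\,\Theta z
+4z^\top\Theta\,\E\{\zeta\|\zeta\|_\Theta^2\}\Big\}
+\operatorname{var}\big(\|\zeta\|_\Theta^2\big).
\]
Put $\GG=\overline{\FF}_{t-1}$ and $\tilde x_t=Ax_{t-1}+Bu_{t-1}+\bar w$. Apply
the formula with $(z,\zeta,\Theta)=(\tilde x_t,\delta_t,Q_s)$ for the state, and
with $(z,\zeta,\Theta)=(C\tilde x_t+\bar\epsilon,\eta_t,Q_o)$ for the output. Up
to a constant that does not depend on $u$, this gives
\[
\mu_sJ_s(u)+\mu_oJ_o(u)=\sum_{t=1}^N\E\,\phi(\tilde x_t),\qquad
\phi(x)=x^\top(Q_\mu-Q)x+x^\top\M_\mu .
\]
By \eqref{mv}, $\E\,\phi(x_t)=\E\,\phi(\tilde x_t)+\tr((Q_\mu-Q)W)$. Also,
$\E\,\phi(x_0)$ does not depend on $u$. So the sum equals
$\sum_{t=0}^N\E\,\phi(x_t)$ up to a constant, and adding $J(u)$ gives the
claim.\qed

\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}
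Let $u$ and $u'$ be admissible, and mark the objects generated by $u'$ with a
prime. The noise cancels in
\[
d_t=x_t-x_t'=\sum_{k<t}A^{t-1-k}B(u_k-u_k').
\]
We have $\FF_0=\FF_0'$ and $d_0=0$. If $\FF_{t-1}=\FF_{t-1}'$, then $d_t$ is
$\FF_{t-1}$-measurable, and so is $y_t-y_t'=Cd_t$. Since $u_{t-1}$ and
$u'_{t-1}$ are $\FF_{t-1}$-measurable as well,
\[
\FF_t=\FF_{t-1}\vee\sigma(y_t)=\FF_{t-1}\vee\sigma(y_t')=\FF_t'.
\]
Being $\FF_{t-1}$-measurable, $d_t$ shifts $x_t$, $\xh_{t|t}$ and $\xh_{t|t-1}$
equally. It therefore cancels from $e_t$ and $\rho_t$.\qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Let
\[
b=(\nabla v_{t+1})(Ax+\bar w)=2V_{t+1}Ax+2(V_{t+1}+T_{t+1})\bar w+S_{t+1}\M_\mu .
\]
Formulas \eqref{gains} and \eqref{rec} are the coefficients of $x$, $\bar w$ and
$\M_\mu$ in the two equations
\[
B^\top b=-2G_t\pi_t(x),\qquad
\nabla v_t(x)=2Q_\mu x+\M_\mu+(A+BK_t)^\top b .
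\]
Let $D(x,u)$ be the left side of the lemma. The gradient of $v_{t+1}$ at
$Ax+Bu+\bar w$ is $b+2V_{t+1}Bu$, and $A^\top V_{t+1}B=-K_t^\top G_t$. Hence
\[
\nabla_uD=2G_tu+B^\top b=2G_t\big(u-\pi_t(x)\big),\qquad
\nabla_xD=2A^\top V_{t+1}Bu-K_t^\top B^\top b=-2K_t^\top G_t\big(u-\pi_t(x)\big).
\]
These are also the gradients of $\|u-\pi_t(x)\|_{G_t}^2$, so the two functions
differ by a constant. At $(x,u)=(0,0)$ the difference is
$v_{t+1}(\bar w)-\|h_t+l_t\|_{G_t}^2=c_t$.\qed

\subsection{Proof of Theorem \ref{main}}\label{app:main}
Let $u$ be admissible and put $\Phi_k=v_k(\xh_{k|k})+p_k$. The states, estimates
and inputs are square integrable, so all terms below are integrable. By
\eqref{sys},
\[
\E_k\,\xh_{k+1|k+1}=\xh_{k+1|k}=A\xh_{k|k}+Bu_k+\bar w,\qquad
\xh_{k+1|k+1}-\xh_{k+1|k}=\rho_{k+1}-e_{k+1}.
\]
Moreover, $\rho_{k+1}=Ae_k+\delta_{k+1}$ has conditional covariance
$A\Sigma_{k|k}A^\top+W$ given $\FF_k$. The two traces in \eqref{p} are therefore
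$\E_k\|e_k\|_{Q_\mu}^2$ and $\E_k\|\rho_{k+1}-e_{k+1}\|_{V_{k+1}}^2$, which are
the variance terms in \eqref{mv} for $x_k$ and for $\xh_{k+1|k+1}$. So
\eqref{mv} and \eqref{p}, followed by Lemma~\ref{lem:step}, give
\begin{align*}
\E_k\{g(x_k,u_k)+\Phi_{k+1}\}
&=g(\xh_{k|k},u_k)+v_{k+1}(A\xh_{k|k}+Bu_k+\bar w)+p_k-c_k\\
&=\Phi_k+\big\|u_k-\pi_k(\xh_{k|k})\big\|_{G_k}^2 .
\end{align*}
Also $\Phi_N=\E_N\,g(x_N,0)$, by \eqref{mv}. Applying $\E_t$ and summing over
$k=t,\dots,N-1$ gives \eqref{identity}.

By Lemma~\ref{lem:info}, $p_t$ does not depend on $u$, and $\xh_{t|t}$ depends
only on $u_{0:t-1}$. Hence only the last term of \eqref{identity} depends on the
continuation. Since $G_k\succ0$, that term is nonnegative, and it vanishes
exactly when \eqref{policy} holds. Going forward in time, \eqref{policy} defines
an admissible continuation, because conditional expectation preserves square
integrability. This proves the formula for $\LL^*(\FF_t;\mu)$ and the uniqueness
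of the optimal continuation. The last assertion follows by taking expectations
in \eqref{identity} at $t=0$ and using Proposition~\ref{prop}.\qed

\end{document}
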